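# Sharp Limits on Unregularized Linear Classification with Shallow Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unregularized convex risk minimization can be made consistent by restricting the weak learners, for instance to decision trees that split only at $k$ prescribed points per axis. This manuscript determines how fast $k$ may grow with the sample size $m$ when the depth $r$ is less than the dimension $d$. The only assumption on the distribution is that minimizing the *true* convex risk would yield the optimal classifier. For stumps in the plane, the critical order of $k$ is $\sqrt m$ for the logistic and hinge losses, and $\ln m$ for the exponential loss. For every $d\ge3$ it falls to $(\ln m)^{1/r}$ and $(\ln\ln m)^{1/r}$ respectively. Below the critical order, all near-minimizers are consistent. Above it, there is a fixed distribution on which none are.

## 1 Introduction

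A boosted classifier is the sign of a linear combination of weak learners, usually shallow decision trees, with weights chosen to minimize a convex loss over a sample. If the trees may split anywhere and the minimization runs to completion, the result can overfit. One remedy is to limit the weights. Another is to limit the trees.

The first remedy is well understood. A slowly relaxed $l^1$ constraint, or suitably restricted steps with early stopping, drives the true convex risk to its infimum over the span of the weak learners (Lugosi and Vayatis, 2004; Zhang and Yu, 2005; Telgarsky, 2013). This holds for every distribution, with no restriction on the splits.

The second remedy was analyzed by Telgarsky (2012). He showed that unregularized minimization is consistent over a growing sequence of finite classes, such as trees with splits on a grid, if the classes can approximate the best measurable predictor. The sample size for each class depends on the distribution, through constants attached to a *hard core*. Telgarsky, Dudík and Schapire (2015) treat finite classes without the approximation assumption, again with distribution-dependent constants. Explicit growth conditions are known when the inputs have a density bounded below (Stone, 1986; Biau and Cadre, 2017).

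With trees of depth $d$, the span consists of all histograms, and the histogram rule is consistent whenever $k\to\infty$ and $k^d=o(m)$ (Devroye, Györfi and Lugosi, 1996, Chapter 6). Shallower trees have fewer parameters, so one might expect them to tolerate finer grids. But they cannot approximate every predictor, and this manuscript shows that they tolerate far coarser ones.

### 1.1 Contribution

Call a distribution *sound* if minimizing its true convex risk over combinations of depth-$r$ trees leads to the optimal classification risk. The regularized methods above are consistent on all sound distributions. Without regularization, the critical number of splits per axis is as follows.

| | logistic, hinge | exponential | general loss $\phi$ |
|---|---|---|---|
| $d=2$, $r=1$ | $\sqrt m$ | $\ln m$ | the root of $k\phi(k)=m$ |
| $d\ge3$, $r<d$ | $(\ln m)^{1/r}$ | $(\ln\ln m)^{1/r}$ | $(\ln\phi^{-1}(m))^{1/r}$ |

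**Fixed counterexamples.** Each lower bound uses one distribution for all sample sizes. It concerns classification error and covers every near-minimizer, so no choice of optimization scheme avoids it.

**Matching guarantees.** The upper bounds lose no logarithmic factor, and also hold for every near-minimizer.

**Consequences for known results.** On a single distribution, the constant in Telgarsky's deviation inequality must grow doubly exponentially with $k^r$ for the exponential loss. On the same distribution, AdaBoost fails under the stopping rule of Bartlett and Traskin (2007).

The counterexamples are sound but violate the approximation assumption, so they do not contradict the theorems just cited. They have no density. The behavior at exactly the critical order is left open, and the planar lower bound needs a mild growth condition on the loss.

Several ingredients come from elsewhere. That convex losses can sacrifice rare examples is due to Long and Servedio (2010). Repeated doubling followed by a coloring is the strategy of Newman (2019), who builds on a construction of Speyer, for producing small simplicial complexes with large torsion. Franks and Reichenbach (2021) found a related gap between two and three dimensions in the norms of solutions to array scaling problems. The planar example uses cutting and stacking from ergodic theory. The upper bound uses circuit imbalances (see Ekbatani, Natura and Végh, 2022), a determinant bound as in Kalai (1983), and PAC-Bayesian localization (Catoni, 2007; Audibert and Catoni, 2010).

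### 1.2 Outline

Section 2 fixes notation, and Section 3 states the lower bounds. Section 4 describes the structure common to both counterexamples. Section 5 gives the matching consistency result. Proofs are in the appendices.

## 2 Notation

Throughout, $1\le r<d$ are fixed, and $\mu$ is a Borel probability measure on $[0,1]^d\times\{-1,+1\}$.

**Definition 2.1.** $\Phi$ is the set of convex $\phi:\mathbb R\to\mathbb R$ with $\phi(0)>0$ and $\lim_{z\to-\infty}\phi(z)=0$. The convex risk is $\mathcal R_\phi(f)=\int\phi(-yf(x))\,d\mu$, and $\mathcal R^m_\phi$ is its empirical version over $m$ independent examples. The risk of a class is the infimum over that class. $\mathcal E(f)$ is the classification risk of $\operatorname{sign}f$ minus the Bayes risk.

Every $\phi\in\Phi$ is nondecreasing, and on $[0,\infty)$ it is strictly increasing and grows at least linearly. Examples are $e^z$, $\ln(1+e^z)$ and $\max\{0,1+z\}$.

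**Definition 2.2.** $\mathcal H_k$ is the set of $\pm1$-valued decision trees of depth at most $r$ with splits $[x_i\ge j/k]$, $0<j<k$. Let $V_k=\operatorname{span}(\mathcal H_k)$. A function $f\in V_k$ is *$\rho$-suboptimal* if $\mathcal R^m_\phi(f)\le\mathcal R^m_\phi(V_k)+\rho$. Let $\mathcal T$ be the set of finite sums of bounded Borel functions, each depending on $r$ coordinates.

Thus $V_k$ consists of sums of functions of the grid cells of $r$ coordinates, and $\dim V_k\le\binom drk^r$. Approximating bounded functions by continuous ones, and those by step functions, shows $\mathcal R_\phi(V_k)\to\mathcal R_\phi(\mathcal T)$.

**Definition 2.3.** The measure $\mu$ is *sound* for $\phi$ if $\mathcal E(f_i)\to0$ whenever $f_i\in\mathcal T$ and $\mathcal R_\phi(f_i)\to\mathcal R_\phi(\mathcal T)$. A *schedule* is a sequence of integers $k_m\to\infty$. It is *safe* for $\phi$ if, for every sound $\mu$ and all tolerances $\rho_m\downarrow0$,
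$$\mathbb E\sup\{\mathcal E(f):f\in V_{k_m}\text{ is }\rho_m\text{-suboptimal}\}\to0 .$$

If $\phi$ is differentiable at $0$ and $\mathcal R_\phi(\mathcal T)$ equals the infimum over all measurable functions, then $\mu$ is sound (Bartlett, Jordan and McAuliffe, 2006). Soundness is therefore weaker than the usual approximation assumption.

**Definition 2.4.** The *critical size* $k_\star(m)$ is the positive root of $k\phi(k)=m$ if $d=2$, and is $(\ln\phi^{-1}(m))^{1/r}$ if $d\ge3$.

## 3 Two impossibility results

In three or more dimensions, one distribution defeats every schedule that is too fast.

**Theorem 3.1.** Let $d\ge3$, and let $\phi\in\Phi$ be differentiable at $0$. There are $C_0=C_0(r)$, constants $\rho,\gamma,K>0$, and a countably supported $\mu$ with the following properties.

1. Every $f\in\mathcal T$ has $\mathcal E(f)\le K(\mathcal R_\phi(f)-\mathcal R_\phi(\mathcal T))$. In particular, $\mu$ is sound.
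2. With probability tending to $1$ as $m\to\infty$, for all $k\ge C_0k_\star(m)$, every $\rho$-suboptimal $f\in V_k$ has $\mathcal E(f)\ge\gamma$.

The mechanism is as follows. Most of the mass forms a problem that the convex loss gets wrong, unless a certain linear functional $z_0$ of the predictor is held near zero. The remaining mass is pure label noise, arranged in levels. Level $j$ enforces $z_j\approx2z_{j-1}$ for further functionals $z_j$, and has mass about $1/\phi(1.5^j)$.

A bounded predictor cannot keep doubling, so the true risk forces $z_0\approx0$. A sample, however, contains only $J=O(\ln\phi^{-1}(m))$ levels, and these leave $z_0$ free. They can be packed into a grid with $O(J^{1/r})$ splits per axis.

Every label in this example is noisy, so the hard core is the whole space. At fixed confidence, Theorem 6.4 of Telgarsky (2012) then bounds the excess convex risk of an $\epsilon$-suboptimal predictor by $\epsilon+O(c\sqrt{\ln|\mathcal H|/m})$, once $m$ exceeds a multiple of $c^2\ln|\mathcal H|$. Here $c$ depends on the problem.

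**Corollary 3.2.** For the measure of Theorem 3.1, any valid constant $c$ for the class $\mathcal H_k$ satisfies $c^2\ln k=\Omega\big(\phi(e^{(k/C_0)^r})\big)$ as $k\to\infty$.

Stopping early does not help unless it is done very early.

**Corollary 3.3.** Let $\phi=\exp$, and take $\mu$ from Theorem 3.1. Run AdaBoost, choosing a best weak learner in each round, over $\mathcal H_k$ with $k\ge C_0k_\star(m)$ or over all trees of depth at most $r$. There is a constant $A$ such that, with probability tending to $1$, every iterate from round $(\ln m)^A$ onward has $\mathcal E\ge\gamma$.

This includes the stopping times $m^{1-\varepsilon}$ of Bartlett and Traskin (2007).

Doubling is impossible with stumps in the plane, where the design matrix is totally unimodular. Long paths take its place. Call $\phi$ *regular* if either $\phi(2z)=O(\phi(z))$ as $z\to\infty$, or $\phi(2z)\ge z\phi(z)$ for all large $z$. The three example losses are regular.

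**Theorem 3.4.** Let $d=2$, and let $\phi\in\Phi$ be regular and differentiable at $0$. Suppose $\limsup_m k_m/k_\star(m)=\infty$. Then there are $\rho,\gamma,K>0$ and a measure $\mu$ with property 1 of Theorem 3.1 such that the following holds. Along a subsequence of $m$, with probability tending to $1$, every $\rho$-suboptimal $f\in V_{k_m}$ has $\mathcal E(f)\ge\gamma$.

Thus additive logistic regression in two variables can be inconsistent with only slightly more than $\sqrt m$ parameters.

## 4 Necklaces

Let $\phi$ be differentiable at $0$. Choose $q\in(1/2,1)$ so that
$$C(z)=q\phi(-z)+(1-q)\phi(z)$$
has a unique minimizer $\zeta$. All but countably many $q$ qualify. Indeed, $\phi(z)-\phi(-z)$ is strictly increasing, so the minimizing intervals for different $q$ have disjoint interiors. Since $C'(0)<0$, both $\zeta$ and $G=C(0)-C(\zeta)$ are positive.

A *bead* is the following bipartite graph, with edge types $e\in\{a,b,1,\dots,5\}$.

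```
        a          3          4          5
  v0 ------> v1 <------ v4 <------ v5 <------ v6
   |          |
 b |          | 1
   v          v
  v3 <------ v2
        2
```

Even vertices form side 1 and odd vertices form side 0. Each vertex will be a value of the corresponding coordinate, and each edge an input. An edge has preferred label $s=+1$ if it points into side 1, and $s=-1$ otherwise.

Given $f=g_0+g_1$, define the *potential* $\pi=g_1$ on side 1 and $\pi=-g_0$ on side 0. The *margin* $sf$ of an edge is then $\pi(\text{head})-\pi(\text{tail})$. The achievable margin vectors $w\in\mathbb R^7$ are those with
$$w_b=w_a+w_1+w_2,$$
and these are called *admissible*. The *drop* across the bead is
$$D(w)=\pi(v_6)-\pi(v_0)=w_a-w_3-w_4-w_5 .$$

For $p\in(0,1)$, give the edges weights $p_a=p^2$, $p_b=p$ and $p_1=\dots=p_5=1$, and set $W(w)=\sum_ep_eC(w_e)$. Minimizing $W$ freely sacrifices edge $a$. Minimizing it with the drop near zero does not.

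**Lemma 4.1.** For sufficiently small $p$, the following hold.

1. $W$ has a minimizer $w^\circ$ among admissible vectors. There is $\Delta>0$ with $W(w)\ge W(w^\circ)+\Delta$ for all admissible $w$ with $w_a\ge0$.
2. For each $D\in[-\zeta,\zeta]$ there are an admissible $w^D$ with drop $D$ and subgradients $h_e\in\partial C(w^D_e)$ such that $h_e\ge-G/(2\zeta)$, and $\sum_ep_eh_e(w_e-w^D_e)=0$ for all admissible $w$ with drop $D$.

Fix such a $p$, and set $\epsilon_0=\min\{1,\Delta/(16\phi(0))\}$.

**Definition 4.2.** Let $\nu=\sum_ep_e\nu_e+\sum_{j\ge1}\omega_j\alpha_j$, where the $\nu_e$ and $\alpha_j$ are probability measures carried by disjoint sets of inputs. Under the *main* parts $\nu_e$, the label equals some $s(x)\in\{\pm1\}$ with probability $q$. Under the *auxiliary* parts $\alpha_j$, it is a fair coin. Write the risk under $\nu$ as $\mathcal R_\nu=\mathcal R_{\rm main}+\mathcal R_{\rm aux}$, and set $w_e(f)=\int sf\,d\nu_e$.

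The normalization $\mu=\nu/Z$ is a *necklace* if $\sum_j\omega_j\le\epsilon_0$ and the following hold for all $f\in\mathcal T$.

- **(N1)** $w(f)$ is admissible.
- **(N2)** $|D(w(f))|\le\sum_j\theta_j\int|f|\,d\alpha_j$ and $\omega_j=20\phi(0)/\phi(\sigma_j)$, for fixed positive $\theta_j,\sigma_j$ with $\sum_j\theta_j\sigma_j\le\zeta$.
- **(N3)** $\mathcal R_\nu(\mathcal T)\le W(w)+\mathcal R_{\rm aux}(f)$ for every admissible $w$ with $D(w)=D(w(f))$.

Note that $5\le Z\le8$.

**Lemma 4.3.** Every necklace has property 1 of Theorem 3.1.

On the other hand, minimization fails whenever the sample lets the beads reach $w^\circ$ cheaply.

**Lemma 4.4.** Consider a necklace and a sequence of sample sizes $m\to\infty$. Suppose the following for each $m$.

- Each $\nu_e$ is a uniform mixture of $2^{r-1}N$ *pieces*, carried by disjoint sets on which $s$ is constant. The pieces are grouped into $N=o(m)$ beads, each with $2^{r-1}$ pieces of every type.
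- $\mathcal G_m$ is a set of functions that are constant on pieces and whose mean margins on every bead are admissible.
- With probability tending to $1$, some $f^\circ$ has margin $w^\circ_e$ throughout each $\nu_e$, and the auxiliary examples contribute at most $2\epsilon_0\phi(0)/Z$ to $\mathcal R^m_\phi(f^\circ)$.

Set $\rho=\Delta/64$ and $\gamma=(2q-1)p^2/2^{r+3}$. With probability tending to $1$, every $f\in\mathcal G_m$ with $\mathcal R^m_\phi(f)\le\mathcal R^m_\phi(f^\circ)+\rho$ has $\mathcal E(f)\ge\gamma$.

## 5 Consistency

The preceding constructions are the worst possible, up to the constants.

**Theorem 5.1.** Let $\phi\in\Phi$. If $d=2$, every schedule with $k_m=o(k_\star(m))$ is safe. If $d\ge3$, there is $c_0=c_0(d,r)>0$ such that every schedule with $k_m\le c_0k_\star(m)$ for all large $m$ is safe.

The proof replaces an arbitrary near-minimizer by a bounded one with the same signs. View $V_k$ as a space of functions on the $k^d$ grid cells. A nonzero element is *elementary* if its support is minimal under inclusion. Let $\kappa_k$ be the largest ratio between the magnitudes of two nonzero values of an elementary function.

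**Lemma 5.2.** Let $n=\dim V_k$. Then $\kappa_k\le\binom dr^{n/2}$, and $\kappa_k=1$ if $d=2$. For all $\hat f\in V_k$ and $B>0$, there is $f\in V_k$ with
$$\|f\|_\infty\le n\kappa_kB,\qquad \operatorname{sign}f=\operatorname{sign}\hat f,\qquad \min\{|\hat f|,B\}\le|f|\le|\hat f| .$$

A uniform deviation bound over the resulting box would cost a logarithm, which matters in the plane. Convexity avoids it.

**Proposition 5.3.** Let $n_m=\dim V_{k_m}$. A schedule is safe if $n_m\,\phi(Bn_m\kappa_{k_m})=o(m)$ for every $B>0$.

Restricting the splits can therefore replace regularization on all sound problems. For the exponential loss and shallow trees in three or more dimensions, it does so only if the span has dimension $O(\ln\ln m)$.

## A Deferred material from Section 4

*Proof of Lemma 4.1.* The function $C$ is coercive, so all minima below are attained.

(Item 1) Compare a minimizer with the admissible vector that has $w_a=-\zeta$ and all other entries $\zeta$. This gives $C(w_b)-C(\zeta)=O(p)$ and $C(w_i)-C(\zeta)=O(p^2)$ for $1\le i\le5$. As $p\to0$, these six entries therefore tend to $\zeta$, and $w_a\to-\zeta$. So for small $p$ no minimizer has $w_a\ge0$, and coercivity gives $\Delta$.

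(Item 2) Admissible vectors with drop $D$ are parametrized by $w_1,\dots,w_5$, with
$$w_a=D+w_3+w_4+w_5,\qquad w_b=D+\textstyle\sum_{i=1}^5w_i .$$
Let $w^D$ minimize $W$ among them. Comparison with $w_1=\dots=w_5=\zeta$ shows that $w^D_i\to\zeta$ as $p\to0$, uniformly in $D$. Hence $w_a^D,w_b^D\in(\zeta,7\zeta)$ for small $p$.

The first-order conditions provide subgradients with the stated orthogonality, namely $h_1=h_2=-ph_b$ and $h_3=h_4=h_5=-ph_b-p^2h_a$. Since $0\le h_a,h_b\le\max\partial C(7\zeta)$, the lower bound holds for small $p$. ∎

*Proof of Lemma 4.3.* We have $\mathcal R_\nu(\mathcal T)\le\mathcal R_\nu(0)\le8\phi(0)$. If $\mathcal R_\nu(f)>9\phi(0)$, the claim holds with $K=8/\phi(0)$.

Otherwise, Jensen's inequality gives $\frac12\omega_j\phi(\int|f|\,d\alpha_j)\le9\phi(0)$, so $\int|f|\,d\alpha_j\le\sigma_j$ for all $j$. By (N2), $D=D(w(f))$ lies in $[-\zeta,\zeta]$. Now (N3), (N1) and Lemma 4.1 yield
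$$\mathcal R_\nu(f)-\mathcal R_\nu(\mathcal T)\ge\mathcal R_{\rm main}(f)-W(w^D)=\sum_ep_e\int\big[C(sf)-C(w^D_e)-h_e(sf-w^D_e)\big]\,d\nu_e .$$
The integrands are nonnegative. The point $w^D_e$ minimizes $z\mapsto C(z)-h_ez$. So where $z=sf\le0$, the integrand is at least
$$C(z)-C(\zeta)+h_e(\zeta-z)\ge(\zeta-z)(G/\zeta+h_e)\ge G/2,$$
by convexity of $C$. Only the main parts contribute to $\mathcal E(f)$, so the claim holds with $K=2/G$ in this case. ∎

*Proof of Lemma 4.4.* Fix a small $\xi>0$. Call a bead *good* if, for each of its pieces and each label, the number of examples is at least $1-\xi$ times its mean. These means are $\Omega(m/N)$, which tends to infinity. By the inequalities of Chebyshev and Markov, with probability tending to $1$ all but $\xi N$ beads are good.

By Jensen's inequality, a good bead with mean margins $w$ contributes at least $(1-\xi)W(w)/N$ to $Z\mathcal R^m_\phi(f)$. If $\beta N$ good beads have $w_a\ge0$, Lemma 4.1 gives
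$$Z\mathcal R^m_\phi(f)\ge(1-\xi)\big[(1-\xi)W(w^\circ)+\beta\Delta\big].$$
By the law of large numbers and the choice of $\epsilon_0$ and $\rho$,
$$Z\big(\mathcal R^m_\phi(f^\circ)+\rho\big)\le W(w^\circ)+\Delta/4+o_P(1).$$
For small $\xi$, these bounds force $\beta+\xi\le1/2$ with probability tending to $1$. At least $N/2$ beads then have $w_a<0$, and so contain a misclassified piece of type $a$. Each such piece adds $(2q-1)p^2/(2^{r-1}NZ)$ to $\mathcal E(f)$. ∎

## B Deferred material from Section 3

Coordinates are numbered from $0$ in this appendix. Beads are joined *in series* by identifying $v_6$ of each with $v_0$ of the next. The two ends of a series, both on side 1, are $v_{\rm in}$ and $v_{\rm out}$.

### B.1 Proof of Theorem 3.1

Inputs are first built as tuples of abstract *symbols*, and afterwards placed in the cube. They use coordinates $0,\dots,r$ if $r\ge2$, and coordinates $0,1,2$ if $r=1$. Call a function *low-order* if it is a finite sum of bounded functions of $r$ symbols.

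The following consequence of the Fourier expansion is used twice:

$(*)$ A function on $\{\pm\}^t$ whose alternating sum is zero is a sum of functions that each omit a coordinate.

**Main points.** Take $N$ beads in series, where $N$ is a constant chosen below. Their vertices are symbols in coordinates $0$ and $1$.

If $r=1$, each edge becomes a point by appending one common symbol in coordinate 2.

If $r\ge2$, each coordinate $i\ge2$ receives two symbols $t_i^+,t_i^-$. An edge $(x_0,x_1)$ becomes the $2^{r-1}$ points $(x_0,x_1,t_2^\pm,\dots,t_r^\pm)$. The preferred label of such a point is that of the edge, times the product $\chi$ of its signs.

Let $\nu_e$ be uniform on the points of type $e$.

For a low-order $f$, the average of $\chi f$ over the points of an edge has the form $g_0(x_0)+g_1(x_1)$, since summands omitting a coordinate $i\ge2$ cancel. (Take $\chi=1$ if $r=1$.) The mean margins on each bead are therefore admissible, which gives (N1). Summing the drops gives
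$$N\,D(w(f))=g_1(v_{\rm out})-g_1(v_{\rm in}).$$

A *box* $S$ is an ordered pair of distinct symbols in each of the coordinates $1,\dots,r$. For a function $g$ of these coordinates, let $g(S)$ be its alternating sum over the $2^r$ corners of $S$. Let $g$ be the summand of $f$ that depends on coordinates $1,\dots,r$, and let $S_0=((v_{\rm out},v_{\rm in}),(t_2^+,t_2^-),\dots,(t_r^+,t_r^-))$. Then
$$g(S_0)=2^{r-1}N\,D(w(f)).\tag{B.1}$$

**Levels.** Level $j\ge1$ will consist of $M=M(r)$ auxiliary points and a box $S_j$ of new symbols. Its points use only new symbols and symbols of $S_{j-1}$. Two properties are needed.

- **(T1)** For low-order $f$, the quantity $g(S_j)-2g(S_{j-1})$ is a sum of $\pm f$ over the points of level $j$.
- **(T2)** For every $J$, some low-order $f^\circ$ has margins $w^\circ$ at all main points and vanishes on levels $1,\dots,J$. Its summands are nonzero at $O(J)$ tuples of symbols, with values $e^{O(J)}$.

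*Case $r=1$.* Write $S_j=(u_j,u_j')$. With new symbols $\ell,\ell',\ell''$ and $t,t',t''$, level $j$ consists of
$$(\ell,u_{j-1},t''),\ \ (\ell',u'_{j-1},t''),\ \ (\ell'',u_{j-1},t),\ \ (\ell'',u'_{j-1},t'),\ \ (\ell,u_j,t),\ \ (\ell',u'_j,t').$$
The signs $-,+,-,+,+,-$ give (T1). Each point contains a symbol that no earlier point contains. Starting from potentials with margins $w^\circ$, one can thus make $f^\circ$ vanish at these points one at a time, which gives (T2).

*Case $r\ge2$.* To *impose* a box $T$ means to create a new symbol $\ell$ in coordinate $0$ and add the $2^r$ points $(\ell,x)$, where $x$ ranges over the corners of $T$. The alternating sum of $f$ over these points is $g(T)$, because every other summand of $f$ omits one of the coordinates $1,\dots,r$.

Replacing one symbol of a box $S$ changes $g(S)$ by $\pm g(T)$. Here $T$ has the old and new symbols in the affected coordinate, and agrees with $S$ in the others.

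At level $j$, create symbols $u,u',u''$ in coordinate 1, a list $P$ of pairs of new symbols for coordinates $2,\dots,r$, and a box $U$ of further new symbols. Put
$$S'=((u,u'),P),\qquad S''=((u',u''),P),\qquad S_j=((u,u''),P),$$
so that $g(S_j)=g(S')+g(S'')$. Perform three walks,
$$S_{j-1}\to S',\qquad S_{j-1}\to U,\qquad U\to S'',$$
each replacing $2r$ symbols one at a time. In the third walk, introduce $u''$ first, then $u'$, then the symbols of $P$. Impose the box $T$ of each of these $6r$ steps. Telescoping gives (T1) with $M=6r2^r$.

Every imposed box has a corner that belongs neither to $S_0$ nor to an earlier imposed box.

- In the first two walks, and at the step introducing $u''$, the box contains a symbol not used before.
- At the step introducing $u'$, a corner combines $u'$ with a symbol of $U$ for the first time.
- At each later step, a corner combines $u''$ with the incoming symbol of $P$ for the first time.

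To prove (T2), take a potential $\pi$ with margins $w^\circ$, and start with $f^\circ=\chi\pi(x_1)-\chi\pi(x_0)$. The second term is extended by zero off the main symbols. The first term is $g$. Extend it one imposed box at a time, using the new corner to make $g(T)=0$.

By $(*)$, the restriction of $g$ to $T$ is a sum of functions that each omit a coordinate. Subtracting these, multiplied by $\mathbb 1[x_0=\ell]$, makes $f^\circ$ vanish on the points of $T$ and changes no other point. Each of the $O(J)$ steps increases the largest value by at most a constant factor, so (T2) follows.

**The necklace conditions.** Let $\alpha_j$ be uniform on level $j$. Since $g$ is bounded,
$$g(S_0)=-\sum_{j\ge1}2^{-j}\big(g(S_j)-2g(S_{j-1})\big).$$
By (B.1) and (T1), condition (N2) holds with
$$\theta_j=\frac{M2^{-j}}N,\qquad\sigma_j=\frac{\zeta N(3/2)^j}{3M},\qquad\omega_j=\frac{20\phi(0)}{\phi(\sigma_j)}.$$
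Since $\phi$ grows at least linearly, $N$ can be fixed so that $\sum_j\omega_j\le\epsilon_0$.

For (N3), let $\pi$ be the potential of the edge averages of $f$. Let $\pi'$ have margins $w$ on every bead, with $\pi'(v_{\rm in})=\pi(v_{\rm in})$. The drops agree, so $\pi'(v_{\rm out})=\pi(v_{\rm out})$ as well. Add $\chi(\pi'-\pi)(x_1)-\chi(\pi'-\pi)(x_0)$ to $f$, with both terms extended by zero off the main symbols. Every edge now has the mean margin prescribed by $w$.

If $r\ge2$, the remaining discrepancy over the points of an edge has alternating sum zero. By $(*)$, it can be removed by low-order terms supported on that edge's pair $(x_0,x_1)$.

None of these changes affects an auxiliary point, since such points use no main symbol in coordinate $0$, and only $v_{\rm in},v_{\rm out}$ among the main symbols in coordinate $1$. This proves (N3).

**Placement.** The symbols in each coordinate are now colored so that:

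- (i) the colors of any $r$ symbols of a point determine those symbols;
- (ii) the main points and levels $1,\dots,J$ use at most $C_1(r)J^{1/r}$ colors, for large $J$.

If $r=1$, give every symbol its own color.

If $r\ge2$, give every main symbol its own color. Divide the levels into consecutive epochs of lengths $Q^r$, for $Q=2,4,8,\dots$. Write the position of level $j$ in its epoch in base $Q$ as $(j_1,\dots,j_r)$, and let $j_0=j_1+\dots+j_r\bmod Q$. A symbol created at level $j$ in coordinate $i$ is colored by the list
$$\big(Q,\ \ j\bmod3,\ \ \text{number of trailing digits equal to }Q-1,\ \ \text{its serial number within the level},\ \ j_i\big).$$
An epoch uses $O_r(Q)$ colors, which gives (ii).

For (i), if one of the $r$ symbols is main, then the others are main or belong to level 1, and their colors identify them. Otherwise they come from at most two consecutive levels, and the residues modulo 3 show which come from the lower level $j$. If $j$ ends its epoch, its color reveals it. If not, the number of trailing digits determines the differences modulo $Q$ between the digits of $j+1$ and those of $j$. In that case $r$ of the numbers $j_0,\dots,j_r$ are known, and these determine $j$. The serial numbers then identify the symbols.

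In each coordinate, list the main colors first and the others by epoch (by level, if $r=1$). Place them at $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$, and set unused coordinates to $0$. By (i), the restrictions of $\mathcal T$ to the resulting points are exactly the low-order functions. So $\mu$ is a necklace, and Lemma 4.3 gives item 1.

**The sample.** The first $L$ locations are at least $1/(2L)$ apart, so every grid with $k\ge2L$ separates them. Let $z=\phi^{-1}(m)$ and $J=\lceil4\ln z\rceil$. By (ii), there is $C_0(r)$ such that, for large $m$ and all $k\ge C_0k_\star(m)$, the function $f^\circ$ of (T2) agrees with an element of $V_k$ on the main points and on levels $1,\dots,J$.

Since $(3/2)^4>e$, we have $\sigma_J/z\to\infty$. Convexity gives $\phi(\sigma_j)\ge(\sigma_j/z)(m-\phi(0))$ for $j\ge J$, so $\sum_{j>J}\omega_j=o(1/m)$. With probability tending to $1$, no level beyond $J$ is sampled, and each auxiliary example costs $f^\circ$ exactly $\phi(0)$.

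Lemma 4.4 now applies, with single points as pieces and $\mathcal G_m=\mathcal T$. Every $\rho$-suboptimal $f\in V_k$ satisfies $\mathcal R^m_\phi(f)\le\mathcal R^m_\phi(f^\circ)+\rho$, so item 2 follows. ∎

### B.2 Proofs of the corollaries

*Proof of Corollary 3.2.* The reweighting $(x,y)\mapsto\mu(-y\mid x)$ is positive on the support and decorrelates every predictor from the label. Hence the hard core is the whole space.

Take $m=\lfloor\phi(e^{(k/C_0)^r})\rfloor$, so that $k\ge C_0k_\star(m)$. By Theorem 3.1 and $\mathcal R_\phi(V_k)\to\mathcal R_\phi(\mathcal T)$, with probability tending to $1$ all $\rho$-suboptimal $f$ have $\mathcal R_\phi(f)-\mathcal R_\phi(V_k)\ge\gamma/(2K)$. Letting $\epsilon\to0$ in the deviation inequality forces $c^2\ln|\mathcal H_k|=\Omega(m)$. Finally, $|\mathcal H_k|$ is polynomial in $k$. ∎

*Proof of Corollary 3.3.* The indicator of a grid cell in $r$ coordinates is a combination of trees with $l^1$ norm at most $2^r$. By (T2), $f^\circ$ has a representation of norm $e^{O(J)}=(\ln m)^{O(1)}$.

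Mukherjee, Rudin and Schapire (2013, Theorem 1) show that AdaBoost comes within $\rho$ of the empirical exponential risk of any weighting $\lambda$ in at most $13\|\lambda\|_1^6\rho^{-5}$ rounds. That risk never increases afterwards, so Lemma 4.4 applies to all later iterates. ∎

### B.3 Proof of Theorem 3.4

**Graphs.** The construction proceeds in stages. The bipartite graph $G_j$ of stage $j$ has a *string* from $v_{\rm in}$ to $v_{\rm out}$, which contains $N_j$ beads. It also has $N_j$ *return paths* $v_{\rm out}-v-v_{\rm in}$, each with its own middle vertex $v$ on side 0.

The first string is $N_1$ beads in series. For $j\ge2$, let $N_j$ be a multiple of $N_{j-1}^2$, and let $L=N_j/N_{j-1}$. String $j$ repeats the following $L$ times in series: a copy of string $j-1$, then a copy of one return path of stage $j-1$. Each of those return paths is used equally often.

Both ends of string $j$ are copies of the previous $v_{\rm in}$. For $i<j$, string $j$ contains $N_j/N_i$ copies of return paths of stage $i$.

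**Placement.** The vertices of $G_j$ receive disjoint nondegenerate closed intervals on their axes, and each edge corresponds to a rectangle. Reserve disjoint intervals $I_1,I_2,\dots$ on axis $0$, away from the first string. The middle vertices created at stage $j$ are placed inside $I_j$. Each copy of a vertex is placed inside the interval of its original.

At stage $j\ge2$, a sample size $m_j>m_{j-1}$ is also chosen, and every interval is put inside its own cell of the grid with $k=k_{m_j}$. This is possible if $N_j\le c_jk_{m_j}$, where $c_j>0$ depends only on earlier stages.

We have $k_\star(m)\to\infty$, $k_\star(m)=O(\sqrt m)$ and $\limsup k_m/k_\star(m)=\infty$. So $m_j$ and $N_j\le m_j^{2/3}$ can be chosen with both $N_j$ and $N_j/k_\star(m_j)$ as large as desired, given the earlier stages. Set
$$\theta_j=2/N_j,\qquad\sigma_j=\zeta2^{-j-1}N_j,\qquad\omega_j=20\phi(0)/\phi(\sigma_j).$$
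Require $\omega_j\le2^{-j}\epsilon_0$, and $\omega_j\le2^{-j}/m_{j-1}$ for $j\ge3$. One further requirement appears below.

Let $\nu_e$ give mass $1/N_j$ to the rectangle of each edge of type $e$ in $G_j$, for every $j$. Let $\alpha_j$ give equal mass to the $2N_j$ return edges of stage $j$, divided equally among their copies at later stages. The rectangles are nested and compact, and their diameters tend to zero. These rules therefore define probability measures on disjoint sets.

**The necklace conditions.** Call $f=g_0+g_1$ a *step function of stage $j$* if $g_0$ and $g_1$ are bounded and constant on each interval of that stage. Its margins are admissible on every bead.

Let $s_i=+1$ on the return edges of stage $i$ at $v_{\rm in}$, and $s_i=-1$ on those at $v_{\rm out}$, and likewise on their copies. The mean change of potential along the return paths of stage $i$ is $2\int s_if\,d\alpha_i$. Sum the changes along string $j$ and back along an average return path, and divide by $N_j$:
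$$D(w(f))+\sum_{i\le j}\frac2{N_i}\int s_if\,d\alpha_i=0 .$$

Continuous $g_0,g_1$ are uniform limits of step functions, so the identity holds for them with the sum over all $i$. It says that a certain finite signed measure has both marginals zero. It therefore holds for all $f\in\mathcal T$, which gives (N2). The same argument applied to $w_b=w_a+w_1+w_2$ gives (N1).

For (N3), first let $f$ be a step function of stage $j$. Change the potential along string $j$ so that every bead has margins $w$, keeping $\pi(v_{\rm in})$ and the changes along the copied return edges. The drops agree, so $\pi(v_{\rm out})$ is also kept.

The values of $f$ on the supports of $\alpha_1,\dots,\alpha_j$ are then unchanged. For $i>j$, the measure $\alpha_i$ lives on the product of $I_i$ and the interval of the current $v_{\rm in}$, where $f$ is also unchanged. The new function has risk $W(w)+\mathcal R_{\rm aux}(f)$, as required.

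A general $f\in\mathcal T$ is an $L^1(\nu)$ limit of uniformly bounded step functions. Pass to the limit, shifting $w_a$ and $w_b$ by the vanishing difference in drop. Thus $\mu$ is a necklace, and Lemma 4.3 applies.

**The sample.** Write $m=m_j$, $N=N_j$ and $\omega=\omega_j$. With probability at least $1-2^{-j}$, no example comes from an $\alpha_i$ with $i>j$.

Choose a potential on string $j$ that has margins $w^\circ$ on every bead, no change along the copied return edges, and $\pi(v_{\rm in})=0$. Then $|\pi(v_{\rm out})|=N|D(w^\circ)|$.

Call a return path of stage $j$ *closed* if both of its edges are sampled. On a path that is not closed, choose $\pi(v)$ so that the function vanishes on the sampled edge, if there is one. On a closed path, set $\pi(v)=0$. Every interval has its own grid cell, so this defines $f^\circ\in V_{k_m}$.

Auxiliary examples cost $f^\circ$ exactly $\phi(0)$, except on closed paths, where they cost at most $\phi(N|D(w^\circ)|)$. Each return edge receives at most $m\omega/N$ examples in expectation. There are two cases.

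- Suppose $\phi(2z)=O(\phi(z))$. The expected fraction of examples on closed paths is at most $m\omega^2/N$. Their expected contribution to $\mathcal R^m_\phi(f^\circ)$ is thus at most
$$\frac{m\omega^2}N\,\phi(N|D(w^\circ)|)\le A_j\frac m{N\phi(N)}\le A_j\frac{k_\star(m)}N$$
for $N\ge k_\star(m)$, where $A_j$ depends only on $j$ and $\phi$.

- Suppose $\phi(2z)\ge z\phi(z)$ for large $z$. Once $\sigma_j\ge2k_\star(m)$, we have $\phi(\sigma_j)\ge m$. The probability that any path is closed is then at most $N(m\omega/N)^2\le400\phi(0)^2/N$.

The remaining requirement on stage $j$ is that the relevant bound be at most $1/j$. The auxiliary examples then contribute at most $\epsilon_0\phi(0)/Z+o_P(1)$ to $\mathcal R^m_\phi(f^\circ)$. Lemma 4.4 finishes the proof, with the edges of the beads of $G_j$ as pieces and $\mathcal G_m=V_{k_m}$. ∎

## C Deferred material from Section 5

*Proof of Lemma 5.2.* The space $V_k$ is the column space of a $0/1$ matrix with one row per cell and $\binom dr$ ones per row. Keep $n$ independent columns.

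If $u$ is elementary, the rows on which it vanishes have rank $n-1$. Otherwise some nonzero element would have strictly smaller support. Fix $n-1$ independent rows among them. Then $u(x)$ is proportional to the determinant formed from these rows and row $x$. This determinant is an integer of magnitude at most $\binom dr^{n/2}$, by Hadamard's inequality. If $d=2$, the matrix is the incidence matrix of a bipartite graph, so the determinant is $0$ or $\pm1$.

By Rockafellar (1969), every element $\hat f$ of an $n$-dimensional space of real vectors is a sum $\sum_ic_iu_i$ of at most $n$ terms, with $c_i>0$ and $u_i$ elementary, such that $u_i(x)\hat f(x)>0$ whenever $u_i(x)\ne0$. Scale each $u_i$ so that its smallest nonzero magnitude is $1$, and put $f=\sum_i\min\{c_i,B\}u_i$. No cancellation occurs. So at each $x$, either $f(x)=\hat f(x)$, or the two have the same sign and $B\le|f(x)|\le|\hat f(x)|$. Also $\|f\|_\infty\le n\kappa_kB$. ∎

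*Proof of Proposition 5.3.* Let $\mu$ be sound. Write $\mathcal R=\mathcal R_\phi$, $\mathcal R^m=\mathcal R^m_\phi$ and $\mathcal R^*=\mathcal R_\phi(\mathcal T)\le\phi(0)$. Let $s(x)$ be the Bayes label, and let $\vartheta(x)=|2\mu(+1\mid x)-1|$.

**A margin form of soundness.** Fix $\delta>0$. There is $\tau\in(0,1/2)$ such that, for $g\in\mathcal T$,
$$\mathcal R(g)\le\mathcal R^*+\tau\quad\Longrightarrow\quad\int\vartheta\,\mathbb 1[sg\le\tau]\,d\mu\le\delta.\tag{C.1}$$
Indeed, the functions $g^\pm=(1-2\tau)g\pm2\tau$ have risk at most $\mathcal R^*+\tau+2\tau\phi(1)$. Wherever $sg\le\tau$, one of them has the wrong sign. The integral is thus at most $\mathcal E(g^+)+\mathcal E(g^-)$, which is at most $\delta$ for small $\tau$ by soundness.

Put $\xi=(\phi(0)-\phi(-\tau))/2>0$. Fix $\epsilon\in(0,1/4)$ with $\epsilon\phi(0)\le\xi$, and $B\ge1$ with $\phi(-B)\le\epsilon$.

**Truncation.** Write $V$, $n$, $\kappa$ for the quantities at sample size $m$. Set
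$$\mathcal K=\{f\in V:\|f\|_\infty\le n\kappa B\},\qquad U=\phi(n\kappa B),\qquad\beta=\epsilon m/U .$$
By hypothesis, $n/\beta\to0$ and $n/m\to0$. For large $m$, fix $\bar f\in V$ with $\mathcal R(\bar f)\le\mathcal R^*+\epsilon$.

Lemma 5.2 replaces any $\rho_m$-suboptimal function by some $f\in\mathcal K$ with the same signs, while increasing each loss by at most $\phi(-B)$. Hence
$$\mathcal R^m(f)\le\mathcal R^m(\bar f)+\rho_m+\epsilon.\tag{C.2}$$

**Perturbation.** Let $P$ be the probability measure on $\mathcal K$ with density proportional to $e^{-n\mathcal R}$. Let $I(t)=\int_{\mathcal K}e^{-t\mathcal R}$. Since $\mathcal R(h/2)\le(\mathcal R(h)+\phi(0))/2$, integrating over $\mathcal K/2$ gives $I(n)\ge2^{-n}e^{-n\phi(0)/2}I(n/2)$. Jensen's inequality gives $I(n/2)/I(n)\ge e^{n\mathbb E_P\mathcal R/2}$. Together these show
$$\mathbb E_P\mathcal R\le\phi(0)+2 .$$

For $f\in\mathcal K$ and $h\sim P$, let $g=(1-\epsilon)f+\epsilon h$. The relative entropy of the law of $g$ with respect to $P$ is
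$$n\ln(1/\epsilon)+n\,\mathbb E_h[\mathcal R(g)-\mathcal R(h)]\le n\ln(1/\epsilon)+n\,\mathbb E_h\mathcal R(g).$$

Losses over $\mathcal K$ lie in $[0,U]$, and $e^{-x}\le1-(1-\epsilon)x$ on $[0,\epsilon]$. So each fixed $h\in\mathcal K$ satisfies $\mathbb Ee^{-\beta\mathcal R^m(h)}\le e^{-\beta(1-\epsilon)\mathcal R(h)}$. Consequently the random variable
$$\Lambda=\beta^{-1}\ln\mathbb E_{h\sim P}\exp\big(\beta[(1-\epsilon)\mathcal R(h)-\mathcal R^m(h)]\big)$$
has $\mathbb E\Lambda\le0$. The Donsker–Varadhan inequality and $n/\beta\to0$ now give, for large $m$ and all $f\in\mathcal K$ at once,
$$(1-2\epsilon)\,\mathbb E_h\mathcal R(g)\le\mathbb E_h\mathcal R^m(g)+\Lambda+\epsilon.\tag{C.3}$$

**Returning to $f$.** Let $A_{f,g}=\{(x,y):yf(x)\le0,\ yg(x)>\tau\}$. Then
$$\phi(-yg)\le(1-\epsilon)\phi(-yf)+\epsilon\phi(-yh)-\xi\,\mathbb 1_{A_{f,g}} .$$
Off $A_{f,g}$ this is convexity. On $A_{f,g}$ it holds because $\phi(-\tau)\le(1-\epsilon)\phi(0)-\xi$.

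Let $\mu_m$ be the empirical measure. Combining the last display with (C.2), (C.3) and $\mathcal R(g)\ge\mathcal R^*$ yields
$$\tfrac12\mathbb E_h[\mathcal R(g)-\mathcal R^*]+\xi\,\mathbb E_h\mu_m(A_{f,g})\le\mathcal R^m(\bar f)-(1-2\epsilon)\mathcal R^*+\epsilon\,\mathbb E_P\mathcal R^m+\Lambda+\rho_m+2\epsilon.\tag{C.4}$$
The right side does not depend on $f$. Its expectation is at most $(3\phi(0)+5)\epsilon+\rho_m$.

The sets $A_{f,g}$ are intersections of two halfspaces in $\mathbb R^n$, so they form a class of VC dimension $O(n)$. Since $n=o(m)$, the VC inequality gives $\mathbb E\sup_{f,g}|\mu_m(A_{f,g})-\mu(A_{f,g})|\to0$.

Finally, the label equals $s(x)$ with probability at least $1/2$. With (C.1), this gives
$$\mathcal E(f)\le\int\vartheta\,\mathbb 1[sg\le\tau]\,d\mu+\mu[sf\le0,\ sg>\tau]\le\delta+\frac{\mathcal R(g)-\mathcal R^*}\tau+2\mu(A_{f,g}).$$
Average over $h$, apply (C.4), and take the supremum over $f$ and then the expectation. The limit superior is at most $\delta+2(3\phi(0)+5)(1/\tau+1/\xi)\epsilon$. Let $\epsilon\to0$, and then $\delta\to0$. ∎

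*Proof of Theorem 5.1.* It suffices to check the condition of Proposition 5.3.

If $d=2$, then $n\le2k_m$ and $\kappa=1$. For large $m$,
$$n\phi(Bn)\le2k_m\phi(k_\star)=2mk_m/k_\star=o(m).$$

If $d\ge3$, let $z=\phi^{-1}(m)$, so that $z\to\infty$ and $z=O(m)$. We have $n\le\binom drc_0^r\ln z$ and $n\kappa\le\big(4\binom dr\big)^{n/2}$. For small $c_0$, it follows that $n\le\ln z$ and $n\kappa\le\sqrt z$. Convexity then gives, for large $m$,
$$n\phi(Bn\kappa)\le(\ln z)\big(\phi(0)+Bm/\sqrt z\big)=o(m).\qquad∎$$
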